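\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal quadrature rates for random tanh neural networks on a hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the best dimension-independent convergence rate of quadrature rules for Xavier-initialized $\tanh$ networks on $[0,1]^d$. The error is measured in the mean square over the weights. Let the width be $n=d^{\alpha+o(1)}$ and the depth $L=d^{\beta+o(1)}$, where $\beta<\alpha$. The rate jumps at the width $d(d+L)$. Below this threshold the Monte Carlo rate $1/2$ is optimal, and any higher rate forces a constant of size $\exp(d^{1-o(1)})$. Above it the optimal rate is
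\[
\min\{\alpha-\tfrac12\beta,\ \tfrac32(\alpha-\beta)\}-\tfrac12>1,
\]
although all input coordinates are equally important. The upper bound rests on a holomorphic extension of the network along the complex null cone. The lower bounds apply to all nodes and quadrature weights chosen independently of the network, and hence to all such quasi-Monte Carlo and sparse grid rules.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks appear as integrands when one computes statistics of a surrogate model or replaces a continuous loss by a finite sum. Monte Carlo sampling with $N$ points has error of order $N^{-1/2}$ in every dimension. Quasi-Monte Carlo (QMC) and sparse grid rules can be much faster, but their dimension-independent error bounds usually assume that the variables decrease in importance.

Dick, Feischl, and Zehetgruber \cite{DFZ} studied whether a randomly initialized network has the regularity that these rules need. For Xavier-initialized $\tanh$ networks with input dimension $d$, depth $L$, and width $n\gtrsim L^3d^2\log d$, they bounded all square-free mixed derivatives and derived error estimates for lattice rules. Their coordinate factors do not decay. They concluded that dimension-independent estimates call for an anisotropic initialization or for regularization.

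This leaves open what quadrature can achieve for the standard isotropic initialization. We answer this question with matching upper and lower bounds on the rate. Sufficient width takes the place of anisotropy, and without it no rule improves on the Monte Carlo rate uniformly in $d$.

\subsection{Related work.}
Suppose that the derivatives of an integrand are controlled by coordinate factors in $\ell^p$, $p<1$. Up to an arbitrarily small loss, randomly shifted lattice rules then attain the rate $\min\{1,1/p-1/2\}$ \cite{KSS}, and higher-order QMC rules attain $1/p$ \cite{DKLNS}. Zech and Schwab \cite{ZS} obtain $2/p-1$ with Smolyak rules, by exploiting that odd monomials integrate to zero. QMC estimates of this type are applied to networks with restricted weights in \cite{LMRS,KKNS}. Even with the factors $\sqrt{L\log n/n}$ proved in Section~\ref{sec:qmc}, the best of these exponents is $\alpha-\beta-1$, and it is available only for $\alpha>2+\beta$. Our rule combines the parity argument of \cite{ZS}, the classical device of sampling a remainder, and a change of variables adapted to deep networks.

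Algorithms that read the network weights form a different model. Feischl and Zehetgruber \cite{FZ} prove conditional worst-case lower bounds for them. Feischl, Gr\"a{\ss}le, and Zehetgruber \cite{FGZ} use model counting to obtain superalgebraic convergence for a fixed network, with constants depending on that network. Wu et al.\ \cite{Wu} estimate the mean output of wide random networks from their weights more efficiently than by sampling.

We work in the average-case setting of information-based complexity \cite{Ritter}. Our lower bounds start from the fact that a rule with $N$ nodes produces moment matrices of rank at most $N$. This idea is classical in cubature and is closely related to the Schur product technique of \cite{HKNV}. The Markov chain of layerwise inner products, and the role of the ratio $L/n$, are familiar from \cite{Hanin,HN}. We are not aware of an earlier determination of the optimal quadrature rate in terms of width, depth, and dimension.

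\subsection{Setting and main result.}
Put $h^{(0)}(x):=x\in\R^d$ and
\[
h^{(\ell)}:=\tanh\big(W^{(\ell-1)}h^{(\ell-1)}\big)\in\R^n\quad(1\le\ell\le L),
\qquad f:=W^{(L)}h^{(L)}\in\R .
\]
The weights are independent centered Gaussians with the Xavier variances used in \cite{DFZ}. These are $\tau^2:=2/(n+d)$ for $W^{(0)}$, $1/n$ for $W^{(1)},\dots,W^{(L-1)}$, and $2/(n+1)$ for $W^{(L)}$. The biases are zero, as in \cite{GB}.

A quadrature rule is a functional $Q(f)=\sum_{i=1}^Nw_if(x_i)$ whose nodes $x_i\in[0,1]^d$ and weights $w_i\in\R$ do not depend on the realization of the network. Define
\[
\err(N):=\inf_Q\bigg(\E\Big|\int_{[0,1]^d}f(x)\,dx-Q(f)\Big|^2\bigg)^{1/2},
\qquad A_r:=\sup_{N\ge1}N^r\err(N).
\]
By Fubini's theorem, admitting independently randomized rules does not change $\err(N)$.

Throughout, $n=n(d)$ and $L=L(d)$ satisfy
\[
\frac{\log n}{\log d}\to\alpha,\qquad\frac{\log L}{\log d}\to\beta,\qquad0\le\beta<\alpha<\infty,
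\]
and we set
\[
r_*:=\min\Big\{\alpha-\frac\beta2,\ \frac32(\alpha-\beta)\Big\}-\frac12 .
\]

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] If $\alpha>\max\{2,1+\beta\}$, then $\sup_dA_r<\infty$ for every $r<r_*$. For every $r>r_*$, the constant $A_r$ grows faster than every power of $d$.
\item[(b)] If $\alpha<\max\{2,1+\beta\}$, then $A_{1/2}\le\sqrt2$. For every $r>1/2$ we have $A_r\ge\exp(d^{1-o(1)})$.
\end{enumerate}
\end{theorem}

At fixed depth the optimal rate thus jumps from $1/2$ to $3/2$ at $n=d^2$, and equals $\alpha-1/2$ for larger widths. The two branches of $r_*$ meet at $n=L^2$. The bound $A_{1/2}\le\sqrt2$ is the Monte Carlo estimate, since $\E f(x)^2\le2$. The other assertions are Propositions~\ref{prop:upper}, \ref{prop:narrow}, \ref{prop:deep}, and~\ref{prop:sharp}.

\subsection{Contributions.}
The argument consists of the following steps.
\begin{enumerate}
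\item We extend the network to complex inputs $z$ by controlling $\sum_jz_j^2$ and $\sum_j|z_j|^2$ separately. The second sum may be much larger than the first (Section~\ref{sec:der}).
\item We make the squared radius an independent variable of the Taylor series. Summing its low-order terms and sampling the others gives every rate below $r_*$ (Section~\ref{sec:rule}).
\item We show that a rate above $1/2$ forces exponential decay of certain Hermite components, and we disprove this decay below the threshold. For $n\ll d^2$ we use a positivity property of $\tanh$ that survives all layers. For $n\ll dL$ we use a change of measure that makes the network steep. A count of Wick pairings shows that $r_*$ is sharp (Section~\ref{sec:lower}).
\item We obtain dimension-independent bounds for the lattice rules considered in \cite{DFZ}, with no anisotropy (Section~\ref{sec:qmc}).
\end{enumerate}

\subsection{Notation}
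We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for moments of random variables. The product $z\cdot z':=\sum_jz_jz_j'$ is bilinear, also on $\C^d$. We set $\hat x:=x/\|x\|_2$ and $\hat0:=0$. Integrals in $x$ or $y$ are over $[0,1]^d$. The monic Hermite polynomials are $\He_j$, and $s_1\ge s_2\ge\cdots$ are singular values.

The constants $c,C>0$ may change from line to line. They may depend on fixed parameters such as $r$, but not on $d,n,L,N$. Unless stated otherwise, $d$ is sufficiently large. In particular, $L\le n$.

\section{Derivative bounds of random neural networks}\label{sec:der}

We first record a rough estimate for use on exceptional events. It is a moment version of the recursion in \cite[Section~2]{DFZ}.

\begin{lemma}\label{lem:crude}
For all $d,n,L$, all $x\in\R^d$, and $|\nu|=m\ge1$, we have $\|f(x)\|_{L^4}\le2$ and
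\[
\|\partial^\nu f(x)\|_{L^4}\le m!\,\big(3Le^{2mL/n}\big)^m .
\]
If $mL\le n$, the right-hand side is at most $(23n)^m$.
\end{lemma}
\begin{proof}
The first bound follows from $\|h^{(L)}\|_2^2\le n$. Put $\kappa:=(1+4m/n)^{1/2}$. For fixed $v$, the formula for chi-squared moments bounds the $L^{4m}$-norm of $\|W^{(\ell)}v\|_2$ by $\kappa\|v\|_2$ if $1\le\ell<L$, and by $\sqrt2\kappa\|v\|_2$ if $\ell=0$.

For $1\le k\le m$, let $B^{(\ell)}_k$ be the largest $L^{4m/k}$-norm of $\|\partial^\mu h^{(\ell)}(x)\|_2$ with $|\mu|=k$. We use the Fa\`a di Bruno formula, Lemma~\ref{lem:tanh}(i), and the submultiplicativity of $\|\cdot\|_2$ under componentwise products. Together with H\"older's inequality and the independence of the layers, they give, for $\ell\ge2$,
\[
B^{(\ell)}_k\le\sum_\pi|\pi|!\,2^{|\pi|-1}\prod_{v\in\pi}\kappa B^{(\ell-1)}_{|v|},
\]
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. For the series $\sum_kB^{(\ell)}_kt^k/k!$, this recursion is multiplication by $\kappa$ followed by composition with $t/(1-2t)$. The $L$-fold iterate of the latter map is $t/(1-2Lt)$. Hence $B^{(L)}_m\le m!(2L)^{m-1}(\sqrt2\kappa^L)^m$. The output layer contributes a factor of at most $2$.
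\end{proof}

\begin{proposition}[Extension along the null cone]\label{prop:cone}
There are absolute constants $\delta\in(0,1)$ and $C_0$ with the following property. Let $n\ge\max\{d,C_0\}$ and $m\in\N$, put $s:=C_0m\log n$, and suppose that $sL\le\delta^2n$. Define
\[
\gamma_m:=\delta^2\min\Big\{\frac1s,\frac1{\sqrt L},\sqrt{\frac n{sL^3}}\Big\},\qquad
\Omega_m:=\Big\{z\in\C^d:\tau^2|z\cdot z|\le\frac\delta L,\ \tau^2\|z\|_2^2\le\gamma_m\Big\}.
\]
Let $E\subseteq\C^d$ be a fixed complex subspace of dimension at most $m$. With probability at least $1-n^{-100m}$, the formula for $f$ defines a holomorphic function near $E\cap\frac12\Omega_m$, and $|f|\le1$ on this set.
\end{proposition}
\begin{proof}
Write $\gamma:=\gamma_m$. We first treat a single point $z\in\Omega_m$. Run the network with the truncated activation $\sigma(\zeta):=\tanh(\zeta)\mathbf1_{|\zeta|\le1/2}$, and set
\[
a_0:=\tau^2z\cdot z,\quad c_0:=\tau^2\|z\|_2^2,\qquad
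a_\ell:=\frac{h^{(\ell)}\cdot h^{(\ell)}}n,\quad c_\ell:=\frac{\|h^{(\ell)}\|_2^2}n .
\]
Given the first $\ell$ layers, the next preactivations are independent copies of a complex Gaussian $\zeta$ with $\E\zeta^2=a_\ell$ and $\E|\zeta|^2=c_\ell$. On all of $\C$,
\[
\sigma(\zeta)^2=\zeta^2-\tfrac23\zeta^4+\tfrac{17}{45}\zeta^6+O(|\zeta|^8),\qquad
|\sigma(\zeta)|^2=|\zeta|^2-\tfrac23|\zeta|^2\operatorname{Re}\zeta^2+O(|\zeta|^6).
\]
Wick's formula gives $\E\zeta^4=3a_\ell^2$, $\E\zeta^6=15a_\ell^3$, and $\E|\zeta|^2\zeta^2=3a_\ell c_\ell$. So, for $c_\ell\le1$, the conditional means of the increments of $a_\ell$ and $c_\ell$ are
\[
O(|a_\ell|^2+c_\ell^4)\qquad\text{and}\qquad O(|a_\ell|c_\ell+c_\ell^3),
\]
respectively.

Stop at the first index with $|a_\ell|>2\delta/L$ or $c_\ell>2\gamma$. Since $\gamma^2\le\delta^4/L$, the drifts accumulated up to this index are at most $C\delta^2/L$ and $C\delta\gamma$. By Lemma~\ref{lem:mart}, except with probability $6e^{-s}$, both stopped martingale parts are bounded by
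\[
C\gamma\sqrt{sL/n}\le C\min\{\delta^2/L,\ \delta\gamma\}.
\]
Here $C$ does not depend on $\delta$. For small $\delta$ the process therefore never stops on this event. Before stopping, each preactivation, and also the output, exceeds $1/2$ in modulus with conditional probability at most $4e^{-1/(64\gamma)}\le4e^{-s}$. Thus, except with probability $Cn^2e^{-s}$, all these values have modulus at most $1/2$, and the truncation has no effect.

Apply this to an $n^{-8}$-net of $E\cap\Omega_m$. This set lies in the ball of radius $\sqrt n$, so $n^{20m}$ points suffice. We also require all weights to have modulus at most $n$. For large $C_0$, the total failure probability is at most $n^{-100m}$.

Put $\theta_\ell:=1-\ell/(2L+2)$, and regard the output as the preactivation of layer $L+1$. We show by induction that the preactivations of layer $\ell$ have modulus at most one on $E\cap\theta_\ell\Omega_m$. By the statement for the earlier layers, or directly if $\ell=1$, they are holomorphic and bounded by $2n^2$ on $E\cap\theta_{\ell-1}\Omega_m$. Since $\min\{\gamma,\delta/L\}\ge\delta^2/n$, that set contains the $n^{-5}$-neighborhood in $E$ of $E\cap\theta_\ell\Omega_m$. By Cauchy's estimate, moving to the nearest net point changes them by at most $C/n\le1/2$. This completes the induction.
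\end{proof}

For the rest of this section and for the next, assume $\alpha>\max\{2,1+\beta\}$. Fix $r\in(1/2,r_*)$ and put $\rho:=r-1/2$. There is $\eta\in(0,1)$ such that, for all $1\le m\le d^{1+\eta}$,
\begin{equation}\label{eq:scales}
\frac{\max\{d,m\}L}n\le d^{-3\eta},\qquad
\frac{\max\{d,m\}}{n\gamma_m}\le d^{-3\eta}\max\{1,d/m\}^{-\rho}.
\end{equation}
The first inequality follows from $\alpha>1+\beta$. For the second, $\log(1/\gamma_m)$ is convex in $\log m$, so in the range $m\le d$ it suffices to check the endpoints. At $m=1$ the left-hand side is $d^{1/2-r_*+o(1)}$. At $m=d$ it is
\[
d^{o(1)}\max\{d^2/n,\ d\sqrt L/n,\ (dL/n)^{3/2}\},
\]
which is a negative power of $d$. Passing to $d<m\le d^{1+\eta}$ costs a factor of at most $d^{2\eta}$. By \eqref{eq:scales}, Proposition~\ref{prop:cone} applies to all these $m$.

\begin{lemma}\label{lem:taylor}
Let $x_0,x\in[0,1]^d$ and $2\le m\le d^{1+\eta}$. The Taylor polynomial $T$ of $f$ at $x_0$ of degree $m-1$ satisfies $\|f(x)-T(x)\|_{L^2}\le3d^{-\eta m}$.
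\end{lemma}
\begin{proof}
By \eqref{eq:scales}, $x_0+\theta(x-x_0)\in\frac12\Omega_m$ for complex $|\theta|\le d^\eta$. Apply Proposition~\ref{prop:cone} to the span of $x_0$ and $x$. On its event, Cauchy's estimate in $\theta$ bounds the remainder by $2d^{-\eta m}$. Lemma~\ref{lem:crude} and the integral form of the remainder give $\|f(x)-T(x)\|_{L^4}\le(23nd)^m$. By H\"older's inequality, the complementary event contributes at most $(23nd)^mn^{-25m}\le d^{-\eta m}$.
\end{proof}

\section{Quadrature rules for wide random neural networks}\label{sec:rule}

Write $x=\bar x+\xi$, where $\bar x:=(\frac12,\dots,\frac12)$. In the Taylor series at $\bar x$, only monomials in the squares $t_j:=\xi_j^2$ contribute to the integral. We eliminate $t_1$ in favor of the squared radius $R:=t_1+\dots+t_d$. Thus we define $G_{i,\nu}$ by the identity of formal series
\[
\sum_{\mu\in\N_0^d}\frac{\partial^{2\mu}f(\bar x)}{(2\mu)!}\,t^\mu=\sum_{i\ge0}\ \sum_{\nu=(\nu_2,\dots,\nu_d)}G_{i,\nu}R^it^\nu .
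\]
For $M\in\N$, the Taylor polynomial of degree $2M+1$ has integral $\sum_{|\nu|\le M}S_\nu$, where
\[
S_\nu:=\sum_{i=0}^{M-|\nu|}G_{i,\nu}\int_{[-1/2,1/2]^d}\|\xi\|_2^{2i}\,\xi^{2\nu}\,d\xi .
\]

\begin{lemma}\label{lem:S}
Let $m:=2M+2\le d^{1+\eta}$ and $t_*:=n\gamma_m/(64M)$. For $|\nu|\le M$ we have $\|S_\nu\|_{L^2}\le4t_*^{-|\nu|}$. Moreover, $S_\nu$ is an $L^2$-limit of quadrature rules with at most $8^M$ nodes.
\end{lemma}
\begin{proof}
Put $U:=\{1\}\cup\supp\nu$. Take complex numbers $|R|\le2d$ and $|t_j|\le t_*$ for $j\in\supp\nu$, and let $t_1:=R-\sum_{j\in\supp\nu}t_j$. Every $\xi$ supported in $U$ with $\xi_j^2=t_j$ satisfies
\[
\xi\cdot\xi=R,\qquad\|\xi\|_2^2\le2d+2Mt_* .
\]
For $z:=\bar x+\xi$, it follows from \eqref{eq:scales} that $\tau^2\|z\|_2^2\le9d/n+\gamma_m/8\le\gamma_m/4$. Also $z\cdot z=d/4+R+\sum_{j\in U}\xi_j$, and hence
\[
\tau^2|z\cdot z|\le\frac{6d}n+2\sqrt{\frac{m\gamma_m}n}
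\le\frac{6d}n+\frac2L\Big(\frac{mL}n\Big)^{1/4}\le\frac\delta{4L}.
\]
So $z\in\frac12\Omega_m$.

Apply Proposition~\ref{prop:cone} to the span of $\bar x$ and the coordinate vectors indexed by $U$. On its event, the average of $f(\bar x+\xi)$ over all signs of the $\xi_j$ is a holomorphic function of $(R,t)$ bounded by one. Cauchy's estimate gives $|G_{i,\nu}|\le(2d)^{-i}t_*^{-|\nu|}$.

Differentiation in $t_j$ at fixed $R$ is $\partial_{t_j}-\partial_{t_1}$ in the old variables. Hence $G_{i,\nu}$ is a linear combination of the $\partial^{2\mu}f(\bar x)$ with $|\mu|=i+|\nu|\le M$ and $\supp\mu\subseteq U$, whose coefficients have absolute sum at most $2^M$. By Lemma~\ref{lem:crude}, the exceptional event contributes at most $2^M(23n)^{2M}n^{-25m}\le n^{-M}$ to its $L^2$-norm. As $2d,t_*\le n$, we obtain
\[
\|G_{i,\nu}\|_{L^2}\le2(2d)^{-i}t_*^{-|\nu|}.
\]
The integral multiplying $G_{i,\nu}$ is at most $d^i$, which proves the first claim.

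Finally, replace each $\partial^{2\mu}f(\bar x)$ by its central difference quotient with step $h$. These converge in $L^2$ as $h\to0$, by Lemma~\ref{lem:crude}. They use only nodes $\bar x+hp$ with $p\in\mathbb Z^U$ and $\sum_j|p_j|\le M$. There are at most $2^M\binom{2M+1}M\le8^M$ such nodes.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\alpha>\max\{2,1+\beta\}$ and $1/2<r<r_*$, then $\sup_dA_r<\infty$.
\end{proposition}
\begin{proof}
Fix an integer $B\ge1+r/\eta$ and put $K:=\lfloor d^{1+\eta/2}\rfloor$. For $1\le k\le K$, set $M:=Bk$ and $q=q_k:=\lceil d/k\rceil$. For $l\ge k-1$, the number of $\nu$ with $|\nu|\le l$ is $\binom{d-1+l}l\le(9q)^l$. By \eqref{eq:scales},
\[
9q/t_*\le d^{-\eta}q^{-\rho}.
\]

The rule is as follows. Sum all $S_\nu$ with $|\nu|<k$. For each $l=k,\dots,M$, estimate $\sum_{|\nu|=l}S_\nu$ without bias from $J\ge q^{k-1}$ independent uniform samples of $\nu$. By Lemma~\ref{lem:S}, this is a limit of rules with at most
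\[
8^M\big((9q)^{k-1}+MJ\big)\le D^kJ
\]
nodes, where the integer $D\ge2$ depends only on $B$. By Lemmas~\ref{lem:taylor} and~\ref{lem:S}, its root-mean-square error is at most
\begin{equation}\label{eq:ruleerror}
\frac4{\sqrt J}\sum_{l\ge k}\Big(\frac{9q}{t_*}\Big)^l+3d^{-\eta(2M+2)}
\le d^{-\eta k}\big(8q^{-\rho k}J^{-1/2}+3q^{-rk}\big).
\end{equation}

Put $N_k:=D^kq_k^{k-1}$. If $D\le N<2^K$, there is $k<K$ with $N_k\le N<N_{k+1}\le D^{k+1}q_k^k$. Choose $J:=\lfloor N/D^k\rfloor$. Then \eqref{eq:ruleerror} gives
\[
\err(N)\le15\,(D^{2r}d^{-\eta})^kN^{-r}\le N^{-r}.
\]
For $N<D$ we use $\err(N)\le\sqrt2$.

For $N\ge2^K$, take the tensor product of the composite Gauss rule with $p:=\lceil2rd\rceil$ nodes on each of $J:=\lfloor N^{1/d}/p\rfloor$ equal intervals. Its weights are positive. Telescoping over the coordinates and using Taylor's formula, we get
\begin{equation}\label{eq:gauss}
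\err(N)\le2dJ^{-p}\max_j\sup_x\|\partial_j^pf(x)\|_{L^2}.
\end{equation}
By Lemma~\ref{lem:crude}, this is at most $2d(46np)^pN^{-p/d}$. Since $N^{1/d}\ge2^{K/d}$ exceeds every fixed power of $d$, it is at most $N^{-p/(2d)}\le N^{-r}$.

This bounds $A_r$ uniformly for large $d$. For each of the finitely many remaining dimensions, \eqref{eq:gauss} and Lemma~\ref{lem:crude} give $A_r<\infty$.
\end{proof}

\section{Lower bounds for arbitrary quadrature rules}\label{sec:lower}

Write $f(x)=F(W^{(0)}x)$. The odd function $F:\R^n\to\R$ depends on $W^{(1)},\dots,W^{(L)}$. Let $g$ be an independent standard Gaussian vector in $\R^n$, and let $\mathcal H$ be the $L^2$-space of $g$ and these weights, with norm $\|\cdot\|$. Denote by $\Psi_j(a)\in\mathcal H$ the Hermite component of $F(\sqrt a\,g)$ of degree $j$ in $g$. It vanishes for even $j$, and $\|\Psi_j(a)\|\le\sqrt2$. For $x\in[0,1]^d$, put
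\[
a(x):=\tau^2\|x\|_2^2,\qquad\omega(x):=d^{-1/2}\sum_{i=1}^d\hat x_i\in[0,1].
\]

\begin{lemma}\label{lem:rank}
Let $j=2k+1$, let $Y\in\mathcal H$ be a unit vector, and let $\Pi$ be an orthogonal projection of $\R^d$. With $v(x):=(\Pi\hat x)^{\otimes k}$, define
\[
\Sigma:=\int\langle\Psi_j(a(x)),Y\rangle\,\omega(x)\,v(x)v(x)^{\top}dx .
\]
Then $\err(N)^2\ge\sum_{i>N}s_i(\Sigma)^2$.
\end{lemma}
\begin{proof}
By Mehler's formula (Lemma~\ref{lem:hermite}),
\[
\E f(x)f(y)=\sum_l\langle\Psi_l(a(x)),\Psi_l(a(y))\rangle(\hat x\cdot\hat y)^l .
\]
Let $\mu$ be Lebesgue measure on the cube minus the measure of the rule. The mean-square error equals $\sum_l\|\int\Psi_l(a(x))\otimes\hat x^{\otimes l}\,d\mu\|^2$. Keep the term $l=j$. Contract its first factor with $Y$, contract one factor $\hat x$ with $d^{-1/2}(1,\dots,1)$, and apply $\Pi$ to the others. These operations do not increase the norm. The result is $\Sigma$ minus a matrix of rank at most $N$, so the Eckart--Young theorem applies.
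\end{proof}

Define the radial average $\bar F:=\int F(\sqrt{a(x)}\,g)\,\omega(x)\,dx$, and let $\bar\Psi_j$ be its Hermite components. By Hoeffding's inequality, $\|x\|_2^2\ge d/4$ outside a set of measure $e^{-cd}$. For such $x$ we have $\omega(x)\ge1/2$.

\begin{corollary}\label{cor:decay}
For every $r>1/2$ there are $c,C>0$ such that, for all $j$,
\[
\|\bar\Psi_j\|\le C(1+A_r)e^{-c\min\{j,d\}} .
\]
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:rank}, take $\Pi=I$ and $Y$ parallel to $\bar\Psi_j$. Then $\tr\Sigma=\|\bar\Psi_j\|$. By Hoeffding's inequality, $0\le\hat x\cdot\hat y\le0.8$ outside a set of measure $Ce^{-cd}$. Hence
\[
\|\Sigma\|_F^2\le2\iint(\hat x\cdot\hat y)^{2k}\,dx\,dy\le Ce^{-c_1\min\{j,d\}}
\]
for some $c_1>0$. Grouping the singular values dyadically gives
\[
\tr\Sigma\le\sqrt N\,\|\Sigma\|_F+\sum_{i\ge0}\sqrt{2^iN}\,\err(2^iN)\le\sqrt N\,\|\Sigma\|_F+CA_rN^{1/2-r}.
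\]
Choose $N:=\lceil e^{c_1\min\{j,d\}/2}\rceil$.
\end{proof}

To bound $\bar\Psi_j$ from below, we must exclude cancellation caused by the later layers or by the radial average. For $n\ll d^2$ an exact positivity property does both.

\begin{proposition}\label{prop:narrow}
If $\alpha<2$ and $r>1/2$, then $A_r\ge e^{cd}$.
\end{proposition}
\begin{proof}
Let $F_\ell(h)$ be the output as a function of $h^{(\ell)}=h$, and put $y^{(\ell)}:=(W^{(L)}\cdots W^{(\ell)})^\top$. We claim that, for $1\le\ell\le L$,
\begin{equation}\label{eq:dual}
\E\big[F_\ell(h)\,y^{(\ell)}\big]=\frac2{n+1}\,\chi_\ell\Big(\frac{\|h\|_2^2}n\Big)h,
\qquad\chi_\ell(a)=\E e^{-aT_\ell},
\end{equation}
for random variables $T_\ell\ge0$ with $T_L=0$ and $\E T_{\ell-1}=1+(1+2/n)\E T_\ell$.

The case $\ell=L$ is immediate. Assume the claim for $\ell$, and put
\[
U_\ell(z):=\chi_\ell\big(\|\tanh z\|_2^2/n\big)\tanh z_1 .
\]
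Gaussian integration by parts in $W^{(\ell-1)}$ and permutation symmetry give the first identity in \eqref{eq:dual} for $\ell-1$, with $\chi_{\ell-1}(a)=\E\,\partial_1U_\ell(\sqrt a\,g)$. Since $\tanh^2=1-\sech^2$,
\begin{equation}\label{eq:mixture}
\partial_1U_\ell(z)=\sum_{\mu\in\N_0^n}\E\bigg[e^{-T_\ell}\frac{(T_\ell/n)^{|\mu|}}{\mu!}\bigg]
(\tanh\cdot\sech^{2\mu_1})'(z_1)\prod_{i\ge2}\sech^{2\mu_i}(z_i).
\end{equation}
By Lemma~\ref{lem:tanh}(ii), all powers of $\sech^2$ are characteristic functions. So is $(\tanh\cdot\sech^{2m})'$: it equals $\sech^2$ for $m=0$ and $-(\sech^{2m})''/(2m)$ for $m\ge1$, and its value at zero is one. Thus the convex combination \eqref{eq:mixture} is the characteristic function of a random vector $X$, and we may take $T_{\ell-1}:=\|X\|_2^2/2$. The expansion
\[
\partial_1U_\ell(z)=1-z_1^2-\frac{\E T_\ell}n\big(\|z\|_2^2+2z_1^2\big)+o(\|z\|_2^2)
\]
gives the stated mean. This proves the claim. In particular, $\E T_1\le e^2L$.

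Take $j:=2d+1$ and the unit vector $Y:=(-1)^d\sqrt{(n+1)/2}\;y^{(1)}_1\He_j(g_1)/\sqrt{j!}$. By \eqref{eq:dual} and one integration by parts,
\[
\langle\Psi_j(a),Y\rangle=\sqrt{\frac{2a}{(n+1)j!}}\;(-1)^d\,\E\big[\partial_1U_1(\sqrt a\,g)\He_{2d}(g_1)\big].
\]
For every fixed $X\in\R^n$,
\[
(-1)^d\,\E\big[e^{i\sqrt aX\cdot g}\He_{2d}(g_1)\big]=(aX_1^2)^de^{-a\|X\|_2^2/2}\ge0 .
\]
So every term of \eqref{eq:mixture} contributes a non-negative amount, for every $a$. Keep the terms with $\mu_1=0$. Their sum is $\sech^2(z_1)\,\chi_1\big((1+\sum_{i\ge2}\tanh^2z_i)/n\big)$. Jensen's inequality and Lemma~\ref{lem:tanh}(iii) yield, for $0<a\le2$,
\[
\langle\Psi_j(a),Y\rangle\ge c\,n^{-1/2}j^{-1/4}\exp\Big(-\pi\sqrt{j/a}-e^2L(a+1/n)\Big).
\]
Integrate against $\omega(x)\,dx$, keeping the points with $\|x\|_2^2\ge d/4$. This gives
\[
\|\bar\Psi_j\|\ge\exp\big(-C\sqrt{n+d}-CdL/n\big)=e^{-o(d)} .
\]
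Corollary~\ref{cor:decay} completes the proof.
\end{proof}

For $n\ll dL$ the obstruction is created by all layers together.

\begin{proposition}\label{prop:deep}
If $2\le\alpha<1+\beta$ and $r>1/2$, then $A_r\ge\exp(d^{1-o(1)})$.
\end{proposition}
\begin{proof}
Fix any $\varepsilon>0$ with $\alpha-\beta<1-9\varepsilon$, and set
\[
w:=d^{-1/2+\varepsilon},\qquad\Gamma:=d^{-\varepsilon}w^{-1}\sqrt{n/L}\in[1,d].
\]
Call a quantity \emph{negligible} if it is $O(d^{-p})$ for every $p$. All estimates are uniform in $a\in[\tau^2d/4,\tau^2d]$. Note that $1/L\le a\le d^{-1+o(1)}$.

\emph{Step 1: a change of measure.} Define $\zeta_L:=\sqrt{(n+1)/(2n)}\,(W^{(L)})^\top$ and, recursively, $\zeta_\ell:=(W^{(\ell)})^\top\hat\zeta_{\ell+1}$ for $\ell=L-1,\dots,1$. These vectors are independent with law $\mathcal N(0,I/n)$. We may write
\begin{equation}\label{eq:rep}
W^{(\ell)}=\hat\zeta_{\ell+1}\zeta_\ell^\top+(I-\hat\zeta_{\ell+1}\hat\zeta_{\ell+1}^\top)\widetilde W^{(\ell)}\qquad(1\le\ell<L),
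\end{equation}
where the $\widetilde W^{(\ell)}$ have independent $\mathcal N(0,1/n)$ entries and are independent of the $\zeta_i$. Let $\Q$ be the law obtained by multiplying every $\zeta_\ell$ by $\Gamma^{1/L}$. Its density $Z$ satisfies
\begin{equation}\label{eq:Z}
\E Z^2=\big(1-(\Gamma^{2/L}-1)^2\big)^{-nL/2}\le\exp\big(C(n/L)\log^2d\big).
\end{equation}
The variable $u:=\hat\zeta_1\cdot g$ is standard normal under $\Q$. We will show that, outside an event of negligible $\Q$-probability,
\begin{align}
|F(\sqrt a\,g)|&\le C\frac{\sqrt n}L\log^4d,\label{eq:cap}\\
\operatorname{sign}(u)F(\sqrt a\,g)&\ge c\frac{\sqrt n}L\,d^{-\varepsilon}\qquad\text{if }w\le|u|\le2w.\label{eq:steep}
\end{align}

\emph{Step 2: proof of \eqref{eq:cap}.} Work first under the original law. Put $a_0:=a$, $a_\ell:=\|h^{(\ell)}\|_2^2/n$, and $V(t):=\E\tanh^2(\sqrt t\,g_1)$. Since $0<V(t)<t$ and $V(t)=t-2t^2+O(t^3)$, we have $V(t)\ge ct$ and $1/V(t)\ge1/t+c$ on $(0,2]$. Write $a_{\ell+1}=V(a_\ell)(1+\Delta_\ell)$. Then
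\[
1/a_{\ell+1}\ge e^{-\Delta_\ell}(1/a_\ell+c),
\]
and Lemma~\ref{lem:mart} applies to the $\Delta_\ell$ with $K=C$. Let $s:=(n/L)\log^4d$. Except with probability $2e^{-s}$, all partial sums of the $\Delta_\ell$ within the last $\lfloor n/s\rfloor$ layers are bounded by $C$, which gives $a_L\le Cs/n$. The output is conditionally Gaussian with variance at most $2a_L$. Hence $|F(\sqrt a\,g)|\le Cs/\sqrt n$ except with probability $4e^{-s}$. By \eqref{eq:Z} and the Cauchy--Schwarz inequality, this exception is negligible under $\Q$.

\emph{Step 3: proof of \eqref{eq:steep}.} Work under $\Q$. Let $z_1=\sqrt a\,g,z_2,\dots,z_L$ be the preactivations. By \eqref{eq:rep},
\[
z_1=\sqrt a\,(u\hat\zeta_1+g^{(1)}),\qquad
z_{\ell+1}=(\zeta_\ell\cdot\tanh z_\ell)\,\hat\zeta_{\ell+1}+\frac{\|\tanh z_\ell\|_2}{\sqrt n}\,g^{(\ell+1)},
\]
where $g^{(\ell)}$ is a fresh standard Gaussian vector in $\zeta_\ell^\perp$. Define $z_{L+1}$ by the same formula, with auxiliary $\zeta_{L+1}$ and $g^{(L+1)}$. Put
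\[
R_\ell:=\|z_\ell\|_2^2/n,\qquad u_\ell:=\hat\zeta_\ell\cdot z_\ell/\sqrt{R_\ell}.
\]
The output is $\sqrt{2n/(n+1)}\,\sqrt{R_{L+1}}\,u_{L+1}$.

The orthonormal pairs $(\hat\zeta_\ell,\hat g^{(\ell)})$ are uniformly distributed and independent. They are also independent of $u$ and of all lengths $\|\zeta_i\|_2$ and $\|g^{(i)}\|_2$. Let $\mathcal F_\ell$ be generated by $u$, these lengths, and the pairs of index less than $\ell$. Then $R_\ell$ and $u_\ell$ are $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, the direction of $z_\ell$ is uniform. Given also $z_\ell$, the component of $\hat\zeta_\ell$ in $z_\ell^\perp$ has a uniform direction.

Write $\tanh z_\ell=\theta_\ell(z_\ell+v_\ell)$ with $\theta_\ell>0$ and $v_\ell\perp z_\ell$. The variable $\xi_\ell:=\hat\zeta_\ell\cdot v_\ell/\sqrt{R_\ell}$ is then symmetric given $\mathcal F_\ell$. We have the exact recursions
\begin{equation}\label{eq:rec}
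R_{\ell+1}=\theta_\ell^2D_\ell R_\ell,\qquad u_{\ell+1}=\|\zeta_\ell\|_2D_\ell^{-1/2}(u_\ell+\xi_\ell),
\end{equation}
where
\[
D_\ell:=\frac{\|\zeta_\ell\|_2^2(u_\ell+\xi_\ell)^2}n+\Big(1+\frac{\|v_\ell\|_2^2}{nR_\ell}\Big)\frac{\|g^{(\ell+1)}\|_2^2}n .
\]
Let $M_\ell:=\prod_{i<\ell}\|\zeta_i\|_2D_i^{-1/2}$, which is $\mathcal F_\ell$-measurable. The following three statements fail with negligible probability.

First, $\|g\|_2^2=(1+o(1))n$, and the products of $\Gamma^{-1/L}\|\zeta_i\|_2$ and of $\|g^{(i)}\|_2^2/n$ over all intervals of indices are $1+o(1)$. This follows from Lemma~\ref{lem:mart} with $s=\log^2d$, applied to single terms and to partial sums, because $L/n\le d^{-c}$.

Second, for all $\ell$,
\[
\max_i|z_{\ell,i}|\le\sqrt{R_\ell}\log d,\qquad
\sum_iz_{\ell,i}^4=(3+o(1))nR_\ell^2,\qquad
|\hat\zeta_\ell\cdot v_\ell|\le\frac{\|v_\ell\|_2\log d}{\sqrt n}.
\]
These are standard estimates for uniform directions. Since $\tanh t=t-t^3/3+O(t^5)$, they imply, whenever $R_\ell\le4a$,
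\begin{equation}\label{eq:local}
\theta_\ell=1-(1+o(1))R_\ell,\qquad\|v_\ell\|_2^2\le nR_\ell^3\log^4d,\qquad|\xi_\ell|\le R_\ell\log^3d .
\end{equation}

Third, consider the increments $\xi_i/M_i$, replaced by zero when their modulus exceeds $8\log^3d/(a^{-1}+i)$. By symmetry they are martingale differences. By the Azuma--Hoeffding inequality, all their partial sums are bounded by $\sqrt a\log^5d=o(w)$.

Assume these statements and $w\le|u|\le2w$. We prove inductively that
\[
|u_i|\le8\Gamma w\qquad\text{and}\qquad R_i\le4/(a^{-1}+i).
\]
This holds for $i=1$. If it holds for $i\le\ell$, then \eqref{eq:local} gives
\[
\sum_{i\le\ell}\Big(\frac{(u_i+\xi_i)^2}n+\frac{\|v_i\|_2^2}{nR_i}\Big)\le C\frac{L\Gamma^2w^2}n+Ca\log^4d=o(1).
\]
So all products of consecutive $D_i$ with $i\le\ell$ are $1+o(1)$, and $M_i=(1+o(1))\Gamma^{(i-1)/L}$ for $i\le\ell+1$. In particular, none of the first $\ell$ increments was replaced by zero. By \eqref{eq:rec} and \eqref{eq:local}, $R_{i+1}^{-1}=D_i^{-1}(R_i^{-1}+2+o(1))$. Therefore
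\[
R_{\ell+1}^{-1}=(1+o(1))(a^{-1}+2\ell),\qquad
u_{\ell+1}=M_{\ell+1}\Big(u_1+\sum_{i\le\ell}\frac{\xi_i}{M_i}\Big)=(1+o(1))\Gamma^{\ell/L}u .
\]
This closes the induction. Taking $\ell=L$ proves \eqref{eq:steep}.

\emph{Step 4: high frequencies.} Fix a smooth odd function $b\ne0$ that is supported in $\{1\le|t|\le2\}$ and non-negative for $t>0$. Put $b_w:=w^{-1}b(\cdot/w)$. Let $\phi$ be a Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $t_0:=d^{1/2-4\varepsilon}$ and $\phi_0:=t_0\phi(t_0\,\cdot)$. Since $b$ has integral zero,
\[
\int_\R|b_w*\phi_0|\le Cwt_0=Cd^{-3\varepsilon}.
\]
We always have $|F|\le\sqrt{2n}\,\|\zeta_L\|_2$. Thus the exceptional events, and the points with $\|x\|_2^2<d/4$, contribute negligibly to the next expectation. By \eqref{eq:cap} and \eqref{eq:steep},
\[
\E_\Q\big[\bar F\cdot(b_w-b_w*\phi_0)(u)\big]\ge\frac{\sqrt n}L\big(cd^{-\varepsilon}-Cd^{-3\varepsilon}\log^4d\big)\ge d^{-C}.
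\]
The Fourier transform of $b_w-b_w*\phi_0$ is bounded, vanishes on $[-t_0,t_0]$, and has a negligible absolute integral over $|t|>d$. By Fourier inversion, there is $t$ with $t_0\le|t|\le d$ and $|\E[Z\bar Fe^{itu}]|\ge d^{-C}$.

Given the weights, the Hermite component of $e^{itu}$ of degree $j$ has squared norm $\pi_j:=e^{-t^2}t^{2j}/j!$. These Poisson probabilities satisfy $\pi_j\le e^{-ct^2}$ for $j\le t^2/2$, and $\sum_j\sqrt{\pi_j}\le Cd^2$. Corollary~\ref{cor:decay} and \eqref{eq:Z} now give
\[
d^{-C}\le\|Z\|_{L^2}\sum_j\|\bar\Psi_j\|\sqrt{\pi_j}
\le Cd^2(1+A_r)\exp\big(d^{1-9\varepsilon}-cd^{1-8\varepsilon}\big).
\]
Since $\varepsilon$ can be arbitrarily small, the claim follows.
\end{proof}

It remains to show that $r_*$ cannot be improved above the threshold. Let $F_{[p]}$ be the homogeneous Taylor term of $F$ at zero of degree $p$. Let $\Psi_{j,p}$ be the Hermite component of $F_{[p]}(g)$ of degree $j$. It vanishes unless $p-j\in2\N_0$. Put
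\[
\lambda:=(L+L^3/n)^{-1/2}.
\]

\begin{lemma}\label{lem:wick}
Fix $j=2k+1\ge3$ and $i\ge0$. With constants depending only on $k$ and $i$,
\[
\|\Psi_{j,j}\|^2\ge c\lambda^{-2k},\qquad|\langle\Psi_{j,j+2i},\Psi_{j,j}\rangle|\le CL^i\lambda^{-2k}.
\]
\end{lemma}
\begin{proof}
Let $(u_l,v_l)$, $1\le l\le n$, be independent centered Gaussian pairs with variances $a,b$ and covariance $z$. On formal power series in $(a,b,z)$, define
\[
(\cP G)(a,b,z):=\E\,G\Big(\frac{\|\tanh u\|_2^2}n,\frac{\|\tanh v\|_2^2}n,\frac{\tanh u\cdot\tanh v}n\Big),
\]
where the expectation is taken termwise by Wick's formula. This operator does not lower the total degree. Conditioning on one layer at a time gives
\[
\sum_{p,p'}\E F_{[p]}(u)F_{[p']}(v)=\frac{2n}{n+1}\,\cP^Lz .
\]
By Mehler's formula, the coefficient of $a^iz^j$ in this series is $\langle\Psi_{j,j+2i},\Psi_{j,j}\rangle$.

\emph{Lower bound.} Multiply $u$ by $\sqrt{-1}$ and $v$ by $-\sqrt{-1}$. This shows that the substitution $(a,b,z)\mapsto(-a,-b,z)$ conjugates $\cP$ to the operator $\widetilde\cP$ with $\tan$ in place of $\tanh$. The coefficient of $z^j$ is unchanged. The Taylor coefficients of $\tan$ are non-negative, and hence so are all matrix entries of $\widetilde\cP$ in the monomial basis.

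Wick pairings within each factor of a monomial show that the diagonal entries are at least one. Moreover,
\[
\E\tan u_1\tan v_1=z+az+bz+\tfrac23z^3+\cdots,\qquad
n^{-2}\,\E\|u\|_2^2\|v\|_2^2=ab+2z^2/n .
\]
For $l\ge1$, the entry for $z^l\to z^{l+2}$ is therefore at least $2/3$. The entries along
\[
z^l\to az^l\to abz^l\to z^{l+2}
\]
are at least $1$, $1$, and $2/n$. Choosing the layers at which these transitions occur, we see that the coefficient of $z^j$ in $\widetilde\cP^Lz$ is at least
\[
\max\Big\{\binom Lk\Big(\frac23\Big)^k,\ \binom L{3k}\Big(\frac2n\Big)^k\Big\}.
\]
This suffices if $L\ge3k$. If $L<3k$, use instead the coefficient of $z^j$ in $\widetilde\cP z$, which is positive and independent of $n$.

\emph{Upper bound.} Discard all terms of degree greater than $i+j$. Give $a,b,z$ the weights $L^{-1},L^{-1},\lambda$, and use the corresponding weighted sum of absolute coefficients as a norm. This norm is submultiplicative, and
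\[
(2L)^{-1}\le\lambda\le L^{-1/2},\qquad(L\lambda)^2\le n/L .
\]
By the moment-cumulant formula, the image of a monomial under $\cP$ is a sum over the partitions of its factors. A block of $t$ factors contributes $n^{1-t}$ times a joint cumulant of $t$ variables taken from $\tanh^2u_1$, $\tanh^2v_1$, and $\tanh u_1\tanh v_1$.

For $t=1$, the contribution is the original factor times a series in $a,b,z^2$ with constant term one. So the norm changes by a factor of at most $1+C/L$. For $t\ge2$, the cumulant has only terms of degree at least $t$, and its norm is at most $C\lambda^t$. Relative to the weight of its original factors, the block contributes at most
\[
Cn^{1-t}(L\lambda)^t\le Cn^{1-t}(n/L)^{t-1}\le C/L .
\]
Hence $\cP$ has operator norm at most $1+C/L$, and $\cP^Lz$ has norm at most $C\lambda$. Its coefficient of $a^iz^j$ is thus bounded by $CL^i\lambda^{1-j}$.
\end{proof}

\begin{proposition}\label{prop:sharp}
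Let $\alpha>\max\{2,1+\beta\}$. For every $k\in\N$ there is $c_k>0$ such that, for large $d$,
\[
\err(N)\ge c_k\sqrt{\frac dn}\,\bigg(\frac{dL}{n^2}+\frac{dL^3}{n^3}\bigg)^{k/2}\qquad\text{for all }N\le c_kd^k .
\]
Consequently, for $r>r_*$, the constant $A_r$ grows faster than every power of $d$.
\end{proposition}
\begin{proof}
In Lemma~\ref{lem:rank}, take $j=2k+1$, $Y:=\Psi_{j,j}/\|\Psi_{j,j}\|$, and the projection $\Pi$ onto $(1,\dots,1)^\perp$. Fix a large integer $m$. By Lemma~\ref{lem:taylor} with $x_0=0$,
\[
\Big\|\Psi_j(a)-\sum_{p<m}a^{p/2}\Psi_{j,p}\Big\|\le3d^{-\eta m}\qquad(0\le a\le\tau^2d).
\]
Since $L\tau^2d\to0$, Lemma~\ref{lem:wick} gives
\[
\langle\Psi_j(a(x)),Y\rangle=\|\Psi_{j,j}\|\,a(x)^{j/2}\chi(x)+O(d^{-\eta m})
\]
for a function $\chi$ with values in $[1/2,2]$. Thus $\Sigma$ differs by $O(d^{-\eta m})$ in Frobenius norm from $\|\Psi_{j,j}\|\tau^j\Sigma_0$, where
\[
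\Sigma_0:=\int\chi(x)\,\frac{x_1+\dots+x_d}{\sqrt d}\,(\Pi x)^{\otimes k}\big((\Pi x)^{\otimes k}\big)^\top dx .
\]
The law of large numbers gives $\tr\Sigma_0\ge cd^{k+1/2}$. For fixed $y$, the variable $\Pi x\cdot\Pi y=(x-\bar x)\cdot\Pi y$ is subgaussian with variance proxy at most $d$. Therefore
\[
\|\Sigma_0\|_F^2\le4d\iint(\Pi x\cdot\Pi y)^{2k}\,dx\,dy\le Cd^{k+1}.
\]
The matrix $\Sigma_0$ has size $d^k$. For $N\le c_kd^k$ and small $c_k$, it follows that
\[
\Big(\sum_{i>N}s_i(\Sigma_0)^2\Big)^{1/2}\ge d^{-k/2}\big(\tr\Sigma_0-\sqrt N\,\|\Sigma_0\|_F\big)\ge cd^{(k+1)/2}.
\]
The left-hand side is the distance from $\Sigma_0$ to the matrices of rank at most $N$. Hence
\[
\err(N)\ge c\lambda^{-k}\tau^{2k+1}d^{(k+1)/2}-O(d^{-\eta m}).
\]
For large $m$ this is the asserted bound. Finally, $dL/n^2+dL^3/n^3=d^{-2r_*+o(1)}$. So $A_r\ge d^{k(r-r_*)-\alpha/2-o(1)}$ for every $k$.
\end{proof}

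\section{Consequences for quasi-Monte Carlo methods}\label{sec:qmc}

Theorem~\ref{thm:main}(b) covers lattice rules and digital nets, with or without randomization. Below the threshold, no refinement of the derivative estimates can give them a dimension-independent mean-square rate above $1/2$. For somewhat larger widths, the lattice rules of \cite{DFZ} do beat Monte Carlo under isotropic initialization.

\begin{corollary}[Randomly shifted lattice rules]
Let $\alpha>2+\beta$ and $1/2<r<\min\{1,(\alpha-\beta-1)/2\}$. For every prime $N$, a component-by-component construction gives a randomly shifted lattice rule whose root-mean-square error, over the network and the shift, is at most $CN^{-r}$. The constant is independent of $d$.
\end{corollary}
\begin{proof}
Let $x\in[0,1]^d$, and let $u$ be a set of $k\ge1$ coordinates. We have $\min\{\gamma_{k+1},\delta/L\}\ge c/(kL\log n)$. Together with \eqref{eq:scales}, this shows that $\frac12\Omega_{k+1}$ contains the polydisc around $x$, in the coordinates $u$, of radius $ck^{-1}\sqrt{n/(L\log n)}$. Proposition~\ref{prop:cone}, Cauchy's estimate, and Lemma~\ref{lem:crude} on the exceptional event give
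\[
\Big\|\prod_{j\in u}\partial_jf(x)\Big\|_{L^2}\le B_u:=2\,k!\,b^k,\qquad b:=C\sqrt{L\log n/n}.
\]
Put $p:=2/(2r+1)\in(2/(\alpha-\beta),1)$. We use the lattice estimate of \cite{KSS}, in the form given in \cite[Section~4]{DFZ}. If the square-free derivatives are bounded by $B_u$ in mean square, then the construction with weights adapted to the $B_u$ has root-mean-square error at most
\[
(2/N)^r\Big(\sum_{u\ne\emptyset}C_r^{|u|}B_u^p\Big)^{1/p}.
\]
That estimate depends on $f$ only through a squared Sobolev norm, so we may average over the network. The sum is at most $2\sum_k(k!)^{p-1}(C_r\,d\,b^p)^k$. It is bounded because $db^p\to0$. Lemma~\ref{lem:crude} covers the finitely many small dimensions.
\end{proof}

Several restrictions should be kept in mind. The theorem concerns networks at initialization with zero biases. It leaves open the critical case $\alpha=\max\{2,1+\beta\}$ and depths with $\beta\ge\alpha$. The optimal rule uses difference quotients with large weights of both signs, and we do not know whether equal weights attain $r_*$. The lower bounds concern the mean-square error, to which rare networks may contribute, and they do not apply to algorithms that read the weights. Finally, part (b) concerns bounds valid for all $N$. It does not exclude faster convergence over a restricted range of $N$.

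\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:mart}
Let $\Delta_1,\dots,\Delta_L$ be adapted. Suppose that, given the past, each $\Delta_\ell$ is the average of $n$ independent centered real variables $X$ with $\E e^{|X|/K}\le2$. For $0<s\le nL$,
\[
\Prob\Big(\max_{\ell\le L}|\Delta_1+\dots+\Delta_\ell|>CK\sqrt{sL/n}\Big)\le2e^{-s}.
\]
\end{lemma}
\begin{proof}
For $|\theta|\le cn/K$, the conditional mean of $e^{\theta\Delta_\ell}$ is at most $e^{C\theta^2K^2/n}$. Apply the maximal inequality to the resulting exponential supermartingales with $\theta=\pm cK^{-1}\sqrt{sn/L}$.
\end{proof}

The next facts are standard; see \cite[Chapters~3 and~4]{Janson}.

\begin{lemma}\label{lem:hermite}
Let $g,g'$ be jointly Gaussian standard vectors with $\E g_ig'_l=\rho\,\delta_{il}$. If $G_j$ and $H_j$ are the Hermite components of square-integrable functions $G$ and $H$, then
\[
\E G(g)H(g')=\sum_j\rho^j\,\E G_j(g)H_j(g).
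\]
Moreover, $\E\He_j(g_1)^2=j!$ and $\E[e^{itg_1}\He_j(g_1)]=(it)^je^{-t^2/2}$.
\end{lemma}

\begin{lemma}\label{lem:tanh}\leavevmode
\begin{enumerate}
\item[(i)] For real $z$ and $m\ge1$, $|\tanh^{(m)}(z)|\le m!\,2^{m-1}$.
\item[(ii)] For real $z$, $\displaystyle\sech^2z=\int_0^\infty\frac{t\cos(tz)}{\sinh(\pi t/2)}\,dt$.
\item[(iii)] For $j=2k+1$ and $0<a\le2$,
\[
(-1)^k\sqrt{a/j!}\;\E\big[\sech^2(\sqrt a\,g_1)\He_{2k}(g_1)\big]\ge c\,j^{-1/4}e^{-\pi\sqrt{j/a}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is proved in the appendix of \cite{DFZ}, with $16/\pi^2$ in place of $2$. Part (ii) is the classical Fourier transform of $\sech^2$. By (ii) and Lemma~\ref{lem:hermite}, the left-hand side in (iii) equals
\[
\frac1{\sqrt{a\,j!}}\int_0^\infty\frac{v^je^{-v^2/2}}{\sinh(\pi v/(2\sqrt a))}\,dv .
\]
On $[\sqrt j,\sqrt j+1]$ the numerator is at least $e^{-1}(j/e)^{j/2}$, and the denominator is at most $e^{\pi\sqrt{j/a}}$. Stirling's formula completes the proof.
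\end{proof}

\end{document}
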